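# Sparse estimation of rational dynamical models: a computational barrier and its removal by input design

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rational model of order $n$ with only $s$ non-zero coefficients should be identifiable from $N$ samples with a squared error of about $s/N$, rather than $n/N$. For polynomial models this is achieved by convex optimization. We show that for output-error models the answer depends on the experiment. With white input and white noise, the global prediction error estimate has error $O(s\log N/N)$. However, under the partite hypergraphic planted clique conjecture, no polynomial-time estimator improves on $n/N$ by more than a logarithmic factor. This holds for $s=n^{\varepsilon}$, for estimators of any form, and even when the positions of the non-zero coefficients are known. The bound is tight up to logarithms. For unknown positions, the ordinary planted clique conjecture already gives a quadratic gap. We then show, unconditionally, that input design removes the barrier when the positions are known. A random multisine of the same power, followed by one semidefinite program, has error $O(s\log^5N/N)$ for every zero pattern. It needs no initialization, no identifiability assumption and no tuning beyond the noise level.**

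## I. Introduction

System identification builds models of dynamical systems from measured inputs and outputs [2]. The variance of a model grows with the number of estimated parameters. When a high-order structure contains only a few relevant coefficients, one would therefore like to pay only for those. For linear regressions this is well understood. If the regressors are well conditioned, the LASSO [3] estimates $s$ non-zero coefficients among $n$ with squared error of order $s\log n/N$ [4]. This covers *Finite Impulse Response* (FIR) models with white input.

Rational models are harder, because the cost of the *Prediction Error Method* (PEM) is not convex. Rojas, Tóth and Hjalmarsson [1] addressed this for *Output-Error* (OE) models by combining a self-tuning $\ell_1$ estimator, SPARSEVA, with the Steiglitz-McBride method [5]. They showed that the resulting estimate is asymptotically as accurate as that of an oracle who knows the zero pattern. Their analysis fixes an identifiable system, lets $N\to\infty$, and assumes that the iterations converge. They left open the behavior for short data records and low signal-to-noise ratio.

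Later work gave finite-sample bounds for SPARSEVA with strongly convex costs [6], and asymptotically efficient least-squares schemes for rational models of fixed order [7], [8], [9]. Ostrovskii [10] showed that any solution of an unknown recurrence of order $n$ can be denoised by convex programming at nearly the cost of $n$ parameters. This gives the *dense rate* $n/N$. None of these results says whether a tractable method can attain the *oracle rate* $s/N$ uniformly over sparse rational systems.

Our first contribution is a negative answer for the standard experiment. Under a planted clique hypothesis, the dense rate is optimal among polynomial-time estimators when the input is white. The obstruction is the non-convexity of the OE cost, since it persists when the zero pattern is known. In particular, the oracle itself cannot be computed efficiently.

The closest earlier lower bounds concern sparse regression. Those in [11], [12] use an unfavorable regressor matrix and require a sparse output. The evidence in [13] covers arbitrary outputs, and gives a quadratic gap for ill-conditioned Gaussian regressors. The hardness of learning linear systems in [14] is statistical. Our bound concerns one scalar system, a correct model structure, white signals and arbitrary outputs. Reductions from planted clique to statistical problems were developed in [15], [16], [17], and we use their Gaussian tools. The new ingredient is a stable denominator with $O(n^{1/r})$ terms whose poles encode all the edges of a planted $r$-partite clique.

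Our second contribution is an experiment for which the oracle rate is attained in polynomial time, for any known zero pattern. Input design is normally used to increase the Fisher information [2], [18]. Here white noise is already informative enough, and the design serves to make the estimate computable. Moment relaxations have been used before for frequency-domain fitting [19]. Our method needs a single matrix variable of size $s+1$, and it has a finite-sample guarantee.

For a known zero pattern, and up to logarithmic factors, the worst-case squared errors are as follows.

| Input | Unlimited computation | Polynomial time |
|---|---|---|
| White noise | $s/N$ | $n/N$ (lower bound conditional) |
| Multisine of Section IV | $s/N$ | $s/N$ |

Section II collects the notation, and Section III states the problem and the hardness hypotheses. Section IV describes the estimators and the experiment. The theorems are in Section V, and Section VI concludes. The proofs are in the appendices.

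## II. Notation

Transfer functions are written in the delay variable $z=q^{-1}$, and $\mathrm i=\sqrt{-1}$. For $G=\sum_t g_tz^t$, we put $\|G\|^2:=\sum_t|g_t|^2$, which is the mean of $|G|^2$ on the unit circle. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the spectral norm. $\mathrm{Supp}(\theta)$ is the set of positions of the non-zero entries of $\theta$, and $\mathbb Z_M$ denotes the integers modulo $M$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except in the lower bounds, where they may depend on the fixed parameters $r,\beta,D$ introduced below. All statements concern sufficiently large $N$.

## III. Problem setup

### A. Systems and experiments

The data are generated by

$$y_t=G(q^{-1})u_t+e_t,\qquad t=1,\dots,N,\tag{1}$$

where $e_t$ is Gaussian white noise of variance one and $u_t=0$ for $t<0$. The input $u=(u_0,\dots,u_{N-1})$ is chosen in open loop, without knowledge of $G$. The plant is

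$$G(z)=\frac{B(z)}{A(z)}=\frac{b_1z+\dots+b_nz^n}{1+a_1z+\dots+a_nz^n}=\sum_{t\ge1}g_tz^t,$$

with parameter vector $\theta=[a_1\dots a_n\ b_1\dots b_n]^\top$.

For $\mathcal T\subset\{1,\dots,2n\}$ and a time constant $T$, let $\mathcal G(\mathcal T,T)$ be the set of plants such that

$$\mathrm{Supp}(\theta)\subset\mathcal T,\qquad A(z)\ne0\ \text{ for }|z|<e^{1/T},\qquad |g_t|\le e^{-t/T}\ \text{ for all }t.$$

Let $\mathcal G_s(n,T)$ be the union of these sets over $|\mathcal T|\le s$. We do not require $A$ and $B$ to be coprime. Throughout,

$$1\le s\le2n,\qquad n\le T,\qquad T\log^3N\le N,\tag{2}$$

so the experiment outlasts the transients. With $H:=\lceil5T\log N\rceil$, every plant in the class satisfies

$$\sum_{t>H}|g_t|\le N^{-4}.\tag{3}$$

Let $\Phi\in\mathbb R^{N\times H}$ have entries $u_{t-j}$, for $1\le t\le N$ and $1\le j\le H$. For $1\le\kappa\le N$, the input is *$\kappa$-bounded* if $\Phi^\top\Phi\preceq\kappa NI$. This holds, for example, if its periodogram never exceeds $\kappa$. The input is *flat* if $\frac N2I\preceq\Phi^\top\Phi\preceq2NI$.

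*Lemma 3.1:* Gaussian white noise of variance one is flat with probability tending to one.

*Proof:* See Appendix E. ■

An estimator is a possibly randomized algorithm that receives the data and the model class, and returns a model $\hat G$. The model need not be sparse or of order $n$. The estimator runs in *polynomial time* if it produces the first $N$ impulse response coefficients of $\hat G$ in time $N^{O(1)}$. We describe algorithms in exact arithmetic, with the usual understanding that data and computations are rounded to polynomially many digits, as in [16].

### B. Hardness hypotheses

Fix an integer $r\ge2$ and a rational $\beta>1$. Consider $k$ parts with $L:=\lceil k^\beta\rceil$ vertices each. Under the null distribution, every set of $r$ vertices is an edge with probability $1/2$, independently. Under the alternative, a random vertex set $S$ is also drawn, and all its $r$-subsets are made edges. We consider two choices of $S$:

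- *Partite:* one uniformly random vertex from each part.
- *Ordinary:* a uniformly random set of $K:=\lfloor\sqrt k/\log k\rfloor$ vertices.

Hypothesis $\mathrm{PPC}(r,\beta)$ states that, in the partite problem, no randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $k$. Hypothesis $\mathrm{PC}(r,\beta)$ states the same for the ordinary problem.

In both cases $|S|$ is polynomially smaller than the square root of the number of vertices. Hence $\mathrm{PC}(2,\beta)$ is a weak form of the planted clique conjecture, and $\mathrm{PC}(r,\beta)$ is a weak form of its hypergraph version [20]. The partite hypotheses are instances of [17, Conjecture 2.3]. All of them are unproved.

## IV. Methods

### A. Global PEM

The OE cost of a model $G'$ is

$$V(G'):=\frac1N\sum_{t=1}^N\big(y_t-G'(q^{-1})u_t\big)^2 .$$

Our statistical benchmark is a global minimizer, or near-minimizer, of $V$ over $\mathcal G_s(n,T)$.

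### B. A multisine experiment and a convex estimator

Let $\mathcal T$ be given, with $|\mathcal T|=s$. For $x\in\mathbb R^{s+1}$, let $A_x,B_x$ be the polynomials whose coefficients in $\mathcal T$, together with the constant term of $A_x$, are the entries of $x$. All other coefficients are zero.

Let $P$ be the largest odd integer with $2P\le N$, and put

$$J:=\frac{P+1}2,\qquad z_j:=e^{-2\pi\mathrm ij/P},\qquad \delta_i:=10\sqrt{i/P}\,\log N,\qquad R:=\lceil32\log N\rceil .$$

**Algorithm 1** (Estimation with a randomly ranked multisine)

1. Draw a uniformly random bijection $\rho:\{0,\dots,J-1\}\to\{1,\dots,J\}$. Set $U_j:=P/\sqrt{2\rho(j)\log N}$ for $0\le j<J$, and $U_{P-j}:=U_j$ for $0<j<J$.
2. Apply $u_t:=P^{-1}\sum_{j=0}^{P-1}U_jz_j^{-t}$ for $0\le t<2P$, and zero afterwards.
3. For $0\le j<J$, compute $Y_j:=U_j^{-1}\sum_{t=P}^{2P-1}y_tz_j^t$. Form the real symmetric matrices defined by
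$$x^\top\mathbf A_jx=|A_x(z_j)|^2,\qquad x^\top\mathbf E_jx=|A_x(z_j)Y_j-B_x(z_j)|^2 .$$
4. Find $X\succeq0$ such that, for all $0\le j<J$,
$$\operatorname{tr}(\mathbf A_jX)\ge1,\qquad \operatorname{tr}(\mathbf E_jX)\le\delta_{\rho(j)}^2\operatorname{tr}(\mathbf A_jX).\tag{4}$$
If no solution is found, return $\hat G=0$.
5. Draw independent $x_1,\dots,x_R\sim\mathcal N(0,X)$, and set
$$\hat G_j:=\frac{\sum_{a}B_{x_a}(z_j)\overline{A_{x_a}(z_j)}}{\sum_a|A_{x_a}(z_j)|^2},\qquad \hat G_{P-j}:=\overline{\hat G_j}.$$
6. Return the impulse response $\hat g_t:=P^{-1}\sum_{j=0}^{P-1}\hat G_jz_j^{-t}$, $0\le t<P$.

The frequency of rank $i$ receives power proportional to $1/i$. For every $i$ at once, the experiment thus measures the plant to accuracy $\delta_i$ at $i$ random frequencies. A model with few parameters that fits those measurements must be equally accurate at most other frequencies. Step 4 finds a relaxed model that fits all the measurements. Step 5 reduces its number of parameters to $O(s\log N)$, by the Gaussian rank reduction of [21].

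## V. Main results

### A. Two benchmarks for flat inputs

The first two statements follow from known techniques.

*Theorem 5.1 (Oracle rate of global PEM):* Let the input be flat and $G\in\mathcal G_s(n,T)$. With probability at least $1-C/N$, for every $\tau\ge0$, every $\hat G\in\mathcal G_s(n,T)$ with $V(\hat G)\le V(G)+\tau/N$ satisfies

$$\|\hat G-G\|^2\le C\,\frac{s\log N+\tau}{N}.$$

*Proposition 5.1 (Dense rate in polynomial time):* For flat inputs, there is a polynomial-time estimator such that, for every $G\in\mathcal G_{2n}(n,T)$, we have $\|\hat G-G\|^2\le Cn\log^4N/N$ with probability at least $1-C/N$.

*Proof:* See Appendix B. ■

### B. The computational barrier

In this subsection, $T,N,\kappa$ are integer functions of $n$ that are polynomially bounded, are computable in polynomial time, and satisfy (2). The input is generated in polynomial time and is $\kappa$-bounded with probability tending to one. White noise qualifies with $\kappa=2$.

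An estimator *attains the error $\epsilon_n$* on a sequence of classes if

$$\Pr\{\|\hat G-G\|^2\le\epsilon_n\}\ge2/3$$

for all large $n$ and all $G$ in the $n$th class.

*Theorem 5.2 (Optimality of the dense rate):* Assume $\mathrm{PPC}(r,\beta)$. There are constants $c_0,C_0>0$ and explicit zero patterns $\mathcal T_n$, with $|\mathcal T_n|\le C_0n^{1/r}$, such that the following holds. If $T\ge C_0n^{1+\beta+2/r}$, then no polynomial-time estimator attains on $\mathcal G(\mathcal T_n,T)$ the error

$$\frac{c_0\,n}{\kappa N\log n}.$$

*Proof:* See Appendix C. ■

For flat inputs, Proposition 5.1 matches this bound up to logarithmic factors. The bound can also be expressed in terms of $N$.

*Corollary 5.1 (Slow rate):* Assume $\mathrm{PPC}(r,\beta)$ for all $r,\beta$, and let the input be white. For every $\varepsilon>0$ there is a sequence of OE classes with known zero pattern on which global PEM attains the error $N^{-1+\varepsilon}$, while no polynomial-time estimator attains $N^{-1/2-\varepsilon}$.

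*Proof:* Apply Theorems 5.1 and 5.2 with $T=\lceil C_0n^{1+\beta+2/r}\rceil$ and $N=\lceil n^{1+\beta+3/r}\rceil$, taking $r$ large and $\beta$ close to one. ■

The partite hypothesis can be replaced by the ordinary one if the zero pattern is unknown.

*Theorem 5.3 (Gap under the ordinary hypothesis):* Assume $\mathrm{PC}(r,\beta)$. There are constants $c_0,C_0>0$ such that the following holds for $s=\lceil C_0n^{1/(2r)}\log n\rceil$. If $T\ge C_0n^{1+\beta+2/r}$, then no polynomial-time estimator attains on $\mathcal G_s(n,T)$ the error

$$\frac{c_0\,s^r}{\kappa N\log^{2r+1}n}.$$

*Proof:* See Appendix C. ■

For white input, the planted clique conjecture for graphs therefore excludes every guarantee of the form $s^{2-\varepsilon}(\log N)^C/N$. Its hypergraph version excludes every guarantee $(s\log N)^C/N$.

*Remark 5.1:* These bounds apply to OE-SPARSEVA, to Steiglitz-McBride with the true zero pattern, and to local PEM, whenever they use polynomially many iterations and restarts. Theorems 5.1 and 5.2 also show that the OE cost is hard to minimize approximately. For white input, no polynomial-time method reliably finds a model in $\mathcal G(\mathcal T_n,T)$ with cost at most $V(G)+cn/(N\log n)$.

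*Remark 5.2:* The hard plants in Theorem 5.2 have on the order of $n$ lightly damped resonances. Each is slightly too weak to be seen on its own, although together they carry far more information than is needed to estimate $s$ parameters. As usual in minimax bounds, their gain depends on $N$. There is thus no conflict with the fixed-system asymptotics of [1].

### C. Removal of the barrier

*Theorem 5.4 (Oracle rate in polynomial time):* The input of Algorithm 1 satisfies $\|u\|^2\le N$, and the algorithm can be run in polynomial time. For every $\mathcal T$ with $|\mathcal T|=s$ and every $G\in\mathcal G(\mathcal T,T)$, with probability at least $1-C/N$,

$$\|\hat G-G\|^2\le C\,\frac{s\log^5N}{N}.$$

*Proof:* See Appendix D. ■

*Remark 5.3:* The constant is absolute. In particular, it does not depend on the conditioning of $A$ or on near cancellations between poles and zeros. The input depends only on $N$, and its expected power is the same at all frequencies $z_j$. Each realization has large spectral peaks, and under its hypothesis Theorem 5.2 shows that these are necessary: an input with $\kappa\le n^{1-1/r-\varepsilon}$ cannot give the oracle rate in polynomial time.

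## VI. Conclusions

We have determined, up to logarithmic factors and under a planted clique hypothesis, the worst-case accuracy of tractable estimators for sparse OE models with flat inputs and sufficiently long time constants. It is the accuracy obtained by ignoring sparsity, even when the zero pattern is known. A random multisine of the same power makes the oracle rate attainable by semidefinite programming. The choice of input therefore affects the computational complexity of identification as well as its variance.

Two questions remain open. One is whether a designed input gives the oracle rate in polynomial time when the zero pattern is unknown. The other is whether a barrier exists for unknown patterns when the denominator is well conditioned.

## Appendix A: Tools used in the appendices

We use the following published results.

**(T1) Sign patterns** [22]. Any $m$ real polynomials of degree at most $d$ in $p$ variables realize at most $(Cdm)^p$ sign patterns in $\{-,0,+\}^m$.

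**(T2) Large sieve** [23]. If the frequencies $\omega$ are separated by at least $a$ modulo $2\pi$, and $t$ runs over $m$ consecutive integers, then

$$\sum_t\Big|\sum_\omega c_\omega e^{\mathrm i\omega t}\Big|^2\le(m+2\pi/a)\sum_\omega|c_\omega|^2 .$$

**(T3) Gaussian quadratic forms** [24]. Let $w\sim\mathcal N(0,I)$, $W\succeq0$ and $x>0$. With probability at least $1-2e^{-x}$,

$$-2\|W\|_F\sqrt x\le w^\top Ww-\operatorname{tr}W\le2\|W\|_F\sqrt x+2\|W\|x,$$

where $\|\cdot\|_F$ is the Frobenius norm. For indefinite $W$, we apply this to the positive and negative parts.

We write $g,\hat g\in\mathbb R^H$ for the coefficients of $G,\hat G$ at lags $1,\dots,H$. The first column of $\Phi$ is $u$, so a $\kappa$-bounded input has $\|u\|\le N$. By (3), the noise-free output then differs from $\Phi g$ by at most $N^{-3}$ in norm. Given $u$, the law of $y$ is therefore within $N^{-3}$ of $\mathcal N(\Phi g,I)$ in total variation.

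## Appendix B: Proof of Theorem 5.1

Fix a support of size $s$. For $t\le N$, the coefficient $g_t$ is a polynomial of degree at most $N$ in the $s$ parameters. Apply (T1) to the polynomials $g_t-jN^{-3}$, with $t\le N$ and $|j|\le N^3$. Choose one member of the class for each support and each sign pattern that occurs in the class. This gives a set of at most $e^{Cs\log N}$ models that approximates the first $N$ coefficients of every member to within $N^{-3}$.

Let $d(G')\in\mathbb R^N$ be the response of $G'-G$ to $u$. Replacing $G'$ by its representative changes $d(G')$ by at most $2N^{-3/2}$. With probability at least $1-C/N$, we have $\|e\|\le2\sqrt N$, and

$$|e^\top d(G')|\le C\sqrt{s\log N}\,\|d(G')\|$$

for all representatives. For $d=d(\hat G)$, the assumption on the cost then gives

$$\|d\|^2\le2e^\top d+\tau\le C\sqrt{s\log N}\,\|d\|+C+\tau .$$

Hence $\|d\|^2\le C(s\log N+\tau)$. Flatness gives $\|d\|\ge\sqrt{N/2}\,\|\hat g-g\|-2N^{-3}$, and (3) completes the proof. ■

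### Proof of Proposition 5.1

We use the following consequence of [10, Eq. (17) and Corollary 3.1]. Suppose that a segment of length between $n$ and $N$ of a solution of an unknown homogeneous recurrence of order $n$ is observed in complex Gaussian white noise of variance $\sigma^2$. Then an estimator computed by second-order cone programming has total squared error at most $C\sigma^2n\log^4N$ with probability at least $1-1/N$.

By Appendix A, we may assume $y\sim\mathcal N(\Phi g,I)$. The least-squares estimate of $g$ is unbiased, with covariance at most $(2/N)I$. Add independent Gaussian noise to make the covariance exactly $(2/N)I$, and add independent imaginary noise of the same size.

Keep the first $n$ coordinates, or $n+1$ if needed to leave an odd number. By (T3), they contribute an error of at most $C(n+\log N)/N$ with probability $1-C/N$. On the remaining coordinates, $g$ is a segment of a solution of the recurrence defined by $A$, so the quoted result applies. ■

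## Appendix C: Proof of Theorems 5.2 and 5.3

We associate a sparse plant $G_S$ with each clique $S$. We then transform the hypergraph, without knowing $S$, into data from $G_S$. An accurate estimate of $G_S$ will reveal the presence of the clique.

### 1) Two lemmas

For $m\in\mathbb Z_M$, put $\zeta_m:=e^{\mathrm i\pi(4m+1)/(2M)}$. These points and their conjugates are the $2M$ roots of $z^{2M}=-1$. The arcs $\{\zeta_me^{\mathrm ix/(2M)}:|x|\le\pi\}$ and their conjugates tile the unit circle. On each arc, normalized measure is $dx/(4\pi M)$.

The first lemma places one resonance on each arc, at a prescribed offset $\nu_m$.

*Lemma C.1 (Sparse pole placement):* For each integer $D\ge2$ there are $\eta_0,C>0$ with the following property. Let $M\ge2$, $0<\gamma\le\eta\le\eta_0$ and $\eta^D\le\gamma^2$. Let $F=\sum_{d=0}^{2M-1}f_dz^d$ be a real polynomial, and let $\nu_m\in\mathbb C$ satisfy

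$$\sum_d|f_d|\le\eta,\qquad|\nu_m|\le\eta,\qquad\operatorname{Im}\nu_m\ge0,\qquad|F(\zeta_m)+\mathrm i\nu_m|\le\gamma^2 .$$

Then there are real polynomials $A,B$, with $A(0)=1$ and $B(0)=0$, such that:

a) Every exponent in $A$ or $B$ has the form $d+2Mj$, where $0\le j\le D$ and either $d=0$ or $f_d\ne0$.

b) On $|z|\le e^{\gamma/(4M)}$, we have $A\ne0$ and $|B/A|\le C/\gamma$.

c) For all $m$ and all real $|x|\le\pi$,

$$\left|\frac BA\big(\zeta_me^{\mathrm ix/(2M)}\big)-\frac1{\gamma-\mathrm i(x+\nu_m)}\right|\le C .$$

*Proof:* See Appendix E. ■

The second lemma is needed only for Theorem 5.3.

*Lemma C.2 (Sparse interpolation):* Let $p\ge2$, and let $v:\mathbb Z_p\to\mathbb C$ satisfy $|v|\le1$ and vanish outside a set $S'$ of at most $K$ points. For every integer $b\ge1$, there is a function $\chi$ with at most $CbK\log p$ non-zero Fourier coefficients such that $|\chi-v|\le4^{-b}$ on $S'$ and $|\chi|\le1/3$ outside $S'$.

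*Proof:* See Appendix E. ■

### 2) Parameters and indexing

Set $D:=\lceil2\beta r\rceil+5$ and $k:=\lfloor(n/(2D+2))^{1/r}\rfloor$. Every large $k$ arises from some $n$. By the prime number theorem, there are distinct primes $k_1,\dots,k_r$ in $[k/(2r),k/r]$, and we take the smallest ones. Put

$$M:=\prod_ik_i,\qquad Q:=L^r,\qquad\gamma:=\frac1{k^2Q},\qquad\eta:=\frac{4r}k,\qquad\lambda:=\frac1{4\sqrt{\log M}} .$$

For large $n$, we have $\gamma\le\eta\le\eta_0$ and $\eta^D\le\gamma^2$. Moreover,

$$cn\le M\le\frac n{2D+2},\qquad \frac MQ\to0,\qquad T_0:=\frac{4M}\gamma\le Cn^{1+\beta+2/r}.\tag{5}$$

We take $C_0$ large enough that $T\ge T_0$.

Reserve $r$ disjoint groups of parts, and label the parts of group $i$ by $\mathbb Z_{k_i}$. Label the vertices of each part by $0,\dots,L-1$. Let $m\in\mathbb Z_M$, and let $\ell\in\{0,\dots,Q-1\}$ have base-$L$ expansion $\sum_iL^{i-1}\ell_i$. Define $E(m,\ell)$ as the $r$-set that contains, for each $i$, vertex $\ell_i$ of part $m\bmod k_i$ in group $i$. By the Chinese remainder theorem, these $MQ$ sets are distinct.

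In the ordinary problem, two vertices of $S$ share a part with probability at most $K^2/k\to0$. By Chebyshev's inequality, every group contains at least $K/(4r)$ vertices of $S$ with probability tending to one. We discard the exceptional events and fix $S$.

Let $S_i\subset\mathbb Z_{k_i}$ be the set of occupied parts of group $i$, and let $v_i(j)$ be the clique vertex in part $j\in S_i$. Call $m$ *active* if $m\bmod k_i\in S_i$ for all $i$, and in that case put

$$\ell(m):=\sum_{i=1}^rL^{i-1}v_i(m\bmod k_i).\tag{6}$$

Then $E(m,\ell)\subset S$ exactly when $m$ is active and $\ell=\ell(m)$. The number $M_*$ of active indices satisfies

$$M_*=M\ \text{ (partite)},\qquad M_*\ge\big(K/(4r)\big)^r\ \text{ (ordinary)}.\tag{7}$$

The sequence (6) is a sum of $r$ sequences with short periods. It therefore has few Fourier coefficients, and this will make the plant sparse.

### 3) The plant

In the partite problem, put $\varphi_i:=L^{i-1}v_i$ on $\mathbb Z_{k_i}$.

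In the ordinary problem, apply Lemma C.2 to the function equal to $(L^{i-1}v_i-\mathrm iQ)/(\sqrt2Q)$ on $S_i$ and to zero elsewhere. Put $\varphi_i:=\mathrm iQ+\sqrt2Q\chi$. With a suitable $b=O(\log k)$, the function $\varphi_i$ has $O(K\log^2k)$ non-zero Fourier coefficients, and

$$|\varphi_i-L^{i-1}v_i|\le\gamma/r\ \text{ on }S_i,\qquad\operatorname{Im}\varphi_i\ge Q/2\ \text{ outside }S_i .$$

In both problems $|\varphi_i|\le2Q$. Define

$$\mu_m:=\gamma\sum_i\varphi_i(m\bmod k_i),\qquad\nu_m:=\begin{cases}\gamma\ell(m),&m\text{ active},\\ \mu_m,&\text{otherwise}.\end{cases}$$

Then $|\mu_m-\nu_m|\le\gamma^2$ and $|\mu_m|,|\nu_m|\le2r/k^2$. For inactive $m$, we have $\operatorname{Im}\nu_m\ge\gamma Q/3$.

For $0\le d<2M$, set

$$f_d:=\frac1M\operatorname{Re}\sum_{m\in\mathbb Z_M}(-\mathrm i\mu_m)\zeta_m^{-d}.$$

Fourier inversion on the roots of $z^{2M}=-1$ gives $F(\zeta_m)=-\mathrm i\mu_m$. Since $\zeta_m^{-d}=\zeta_0^{-d}e^{-2\pi\mathrm imd/M}$, the coefficient $f_d$ vanishes unless $d\equiv jM/k_i\pmod M$ for some $i$ and some frequency $j$ present in $\varphi_i$. Thus at most $2k$ coefficients are non-zero. Each has modulus at most $2r/k^2$, so $\sum_d|f_d|\le\eta$.

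Lemma C.1 now gives $A,B$ of degree less than $2M(D+1)\le n$. Define

$$G_S:=\lambda\sqrt{\frac{M\gamma}{20\kappa N}}\;\frac BA .\tag{8}$$

By part b) and Cauchy's estimate, its coefficients satisfy

$$|g_t|\le C\sqrt{T_0/N}\,e^{-t/T_0}\le e^{-t/T}.$$

Let $\mathcal T_n$ consist of the coefficients of $A$ and $B$ at the positive lags below $2M(D+1)$ that are divisible by some $M/k_i$. This pattern does not depend on $S$, and $|\mathcal T_n|\le4(D+1)k$. By parts a) and b), $G_S\in\mathcal G(\mathcal T_n,T)$. In the ordinary problem, only $O(K\log^2k)=O(n^{1/(2r)}\log n)$ coefficients are non-zero, so $G_S\in\mathcal G_s(n,T)$.

On an active arc, part c) gives $|B/A|\ge1/(2\gamma)$ for $|x+\nu_m|\le\gamma$. Counting conjugate arcs too, we get $\|B/A\|^2\ge M_*/(4\pi M\gamma)$. Hence

$$\|G_S\|^2\ge\frac{\lambda^2M_*}{80\pi\kappa N}.\tag{9}$$

### 4) A dictionary that does not depend on the clique

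For each pair $(m,\ell)$, put $p_{m\ell}:=\overline{\zeta_m}\,e^{\gamma(\mathrm i\ell-1)/(2M)}$ and

$$\psi_{m\ell}(z):=\frac1{2M}\left(\frac1{1-p_{m\ell}z}+\frac1{1-\overline{p_{m\ell}}z}\right).$$

The numbers $p_{m\ell}$ and their conjugates have modulus $e^{-a}$, where $a:=\gamma/(2M)$. Since $\gamma Q\le1$, their arguments are separated by at least $a$. Apply (T2) to successive blocks of $\lceil1/a\rceil\le2/a$ impulse response coefficients. For real $x_{m\ell}$, this gives

$$\Big\|\sum x_{m\ell}\psi_{m\ell}\Big\|^2\le\frac{2+2\pi}{a(1-e^{-2})}\cdot\frac{\|x\|^2}{2M^2}\le\frac{10}{M\gamma}\|x\|^2 .\tag{10}$$

Let $h:=\sum_{m\text{ active}}\psi_{m,\ell(m)}$. We claim that

$$\|B/A-h\|^2\le Ck^2 .\tag{11}$$

The function $h$ is a sum of simple fractions, with at most one resonating on each arc. Consider $z=\zeta_me^{\mathrm ix/(2M)}$, and put $\Delta:=\gamma-\mathrm i(x+\nu_m)$. If $m$ is active, the fraction resonating on this arc equals

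$$\frac1{2M(1-e^{-\Delta/(2M)})}=\frac1\Delta+O(1).$$

For a fraction resonating $j\ge1$ arcs away, the argument of $pz$ is at distance at least $(2\pi j-\pi-1)/(2M)\ge j/M$ from zero. That fraction is therefore $O(1/j)$, and all such fractions together contribute $O(\log M)$.

By part c) of Lemma C.1, $|B/A-h|$ is thus at most $C\log M$ on active arcs, and at most $C\log M+1/|\Delta|$ on inactive arcs. On an inactive arc,

$$\int_{-\pi}^{\pi}\frac{dx}{|\Delta|^2}\le\frac{\pi}{\operatorname{Im}\nu_m}\le\frac{3\pi}{\gamma Q}=3\pi k^2 .$$

The same bounds hold on the conjugate arcs. Integration over the circle proves (11).

### 5) From the hypergraph to input-output data

We first convert edges to Gaussian variables, following [16]. Let $\phi$ be the standard normal density. Let $\phi_1$ be the density of $\mathcal N(\lambda,1)$ conditioned on being at most $\lambda+2\sqrt{\log M}$. The excluded event has probability at most $M^{-2}$, so

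$$\phi_1/\phi\le\frac{e^{1/2+\lambda^2/2}}{1-M^{-2}}\le2 .$$

Thus $\phi_0:=2\phi-\phi_1$ is a density. Both densities can be sampled by rejection.

Independently for each $(m,\ell)$, draw $X_{m\ell}$ from $\phi_1$ if $E(m,\ell)$ is an edge, and from $\phi_0$ otherwise. Under the null, $X\sim\mathcal N(0,I)$. Given $S$, the law of $X$ is within $1/M$ in total variation of a Gaussian law with covariance $I$. Its mean is $\lambda$ at the pairs $(m,\ell(m))$ with $m$ active, and zero elsewhere.

Next we apply two linear contractions and restore the covariance after each, as in [17]. Let $\Psi$ be the $H\times MQ$ matrix whose columns are the coefficients of $\sqrt{M\gamma/10}\,\psi_{m\ell}$ at lags $1,\dots,H$. By (10), $\|\Psi\|\le1$. Generate the input, and declare the null if it is not $\kappa$-bounded. With independent standard Gaussian vectors $w_1,w_2,w_3$, compute

$$Z:=\Psi X+(I-\Psi\Psi^\top)^{1/2}w_1,\qquad Z_\pm:=\frac{Z\pm w_2}{\sqrt2},$$

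$$y:=\frac{\Phi Z_+}{\sqrt{\kappa N}}+\Big(I-\frac{\Phi\Phi^\top}{\kappa N}\Big)^{1/2}w_3 .$$

These operations take polynomial time and do not use $S$.

Under the null, $Z_-\sim\mathcal N(0,I)$ is independent of $(u,y)$.

Given $S$, the vector $Z$ is, up to $o(1)$ in total variation, Gaussian with covariance $I$. Its mean consists of the coefficients of $\lambda\sqrt{M\gamma/10}\,h$. By (8) and (11), the squared distance between this mean and $\sqrt{2\kappa N}\,g$ is at most

$$CM\gamma k^2=CM/Q\to0 .$$

Up to $o(1)$ in total variation, $Z_+$ and $Z_-$ are therefore independent with law $\mathcal N(\sqrt{\kappa N}g,I)$. By Appendix A, and again up to $o(1)$, the pair $(u,y)$ is a data record from (1) with plant $G_S$, independent of $Z_-$. These error terms are uniform in $S$.

### 6) The test

Suppose that a polynomial-time estimator attains the error stated in either theorem. By (5), (7) and (9), we can choose $c_0$ so that this error is at most $\|G_S\|^2/16$.

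Run the estimator on $(u,y)$. Declare a clique if $\hat g\ne0$ and

$$\hat g^\top Z_-/\|\hat g\|>\log k .$$

Under the null, the statistic is conditionally standard normal, so the probability of a false alarm tends to zero.

Under the alternative, work with the idealized law of the previous step. With probability at least $2/3-o(1)$, we have $\|\hat G-G_S\|\le\|G_S\|/4$. By (3) and (9), $\|g\|\ge0.9\|G_S\|$. On that event,

$$\frac{\hat g^\top g}{\|\hat g\|}\ge\|\hat g\|-\|\hat g-g\|\ge\|g\|-2\|\hat g-g\|\ge0.4\|G_S\| .$$

The statistic then has conditional variance one and conditional mean at least $c\lambda\sqrt{M_*}\ge c\sqrt k/\log^2k$. It exceeds $\log k$ with probability tending to one.

The two error probabilities sum to at most $1/3+o(1)$, which contradicts the hypothesis. ■

## Appendix D: Proof of Theorem 5.4

*1) The experiment.* Since $\sum_{i\le J}1/i\le\log N$, Parseval's identity gives

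$$\|u\|^2=\frac2P\sum_{j=0}^{P-1}U_j^2\le2P\le N .$$

The periodic steady-state response contributes exactly $G(z_j)$ to $Y_j$. Since $P>H$, (3) shows that the transient contributes at most $N^{-2}$ to $U_jY_j$. With probability at least $1-1/N$, the noise contributes at most $2\sqrt{P\log N}$ in modulus to every $U_jY_j$. On this event,

$$|Y_j-G(z_j)|\le\frac{3\sqrt{P\log N}}{U_j}\le\frac{\delta_{\rho(j)}}2\qquad\text{for all }0\le j<J.\tag{12}$$

*2) Solving the program.* Let $x_{\mathrm o}$ be the true coefficient vector, with constant term one. The condition on the zeros of $A$ gives $|A(z_j)|\ge(2T)^{-n}$, and it bounds the $\ell_1$ norm of the coefficients of $A$ by $2^n$. Since $B=AG$, we get $\|x_{\mathrm o}\|\le2^n(1+T)$.

By (12),

$$x_{\mathrm o}^\top\mathbf E_jx_{\mathrm o}\le\tfrac14\delta_{\rho(j)}^2\,x_{\mathrm o}^\top\mathbf A_jx_{\mathrm o},\qquad\operatorname{tr}\mathbf E_j\le N^C .$$

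For $t=N^{CN}$, every matrix $t\,x_{\mathrm o}x_{\mathrm o}^\top+X'$ with $0\preceq X'\preceq2I$ therefore satisfies (4). So the feasible set contains a ball of radius one within distance $N^{O(N)}$ of the origin. The ellipsoid method [25] finds a feasible point within a fixed polynomial time bound, after which it is stopped in any case.

*3) Rounding.* Let $W$ be one of the $2J$ positive semidefinite matrices $\mathbf A_j,\mathbf E_j$. The average $R^{-1}\sum_ax_a^\top Wx_a$ is a Gaussian quadratic form with mean $\mu:=\operatorname{tr}(WX)$. Its matrix has Frobenius norm at most $\mu/\sqrt R$ and spectral norm at most $\mu/R$. By (T3) with $x=R/16$, the average lies in $[\mu/2,2\mu]$ except with probability $2N^{-2}$.

With probability at least $1-2/N$, we thus have, for all $j$,

$$\sum_a|A_{x_a}(z_j)Y_j-B_{x_a}(z_j)|^2\le4\delta_{\rho(j)}^2\sum_a|A_{x_a}(z_j)|^2,$$

and the sum on the right is positive. The Cauchy-Schwarz inequality gives $|\hat G_j-Y_j|\le2\delta_{\rho(j)}$. Together with (12), this yields

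$$|\hat G_j-G(z_j)|\le3\delta_{\rho(j)} .\tag{13}$$

*4) From strongly excited frequencies to all frequencies.* We apply the $\epsilon$-net argument of [26] at every rank. For $1\le i\le J$ and any $\mathbf x=(x_1,\dots,x_R)\in\mathbb R^{R(s+1)}$, let $\mathcal E_i(\mathbf x)$ be the set of $j<J$ such that

$$\Big|\sum_a\big(B_{x_a}-GA_{x_a}\big)(z_j)\,\overline{A_{x_a}(z_j)}\Big|^2>9\delta_i^2\Big(\sum_a|A_{x_a}(z_j)|^2\Big)^2 .$$

These are polynomial inequalities of degree four in $\mathbf x$. By (T1), there are at most $(CN)^{R(s+1)}$ such sets for each $i$. This family of sets depends on neither $\rho$ nor the noise.

A fixed set $\mathcal E$ contains no frequency of rank at most $i$ with probability at most $e^{-i|\mathcal E|/J}$. Put $\Lambda:=Cs\log^2N$. By a union bound, with probability at least $1-1/N$, the following holds for all $i$ and $\mathbf x$: if $\mathcal E_i(\mathbf x)$ contains no frequency of rank at most $i$, then

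$$|\mathcal E_i(\mathbf x)|/J\le\Lambda/i .\tag{14}$$

Now let $\mathbf x$ be the tuple drawn by the algorithm, and put $\xi_j:=|\hat G_j-G(z_j)|^2/(9\delta_1^2)$. Since $\delta_i^2=i\delta_1^2$, we have $\mathcal E_i(\mathbf x)=\{j:\xi_j>i\}$. By (13), $\xi_j\le\rho(j)\le J$, so (14) applies for every $i$. Hence

$$\frac1J\sum_{j<J}\xi_j\le1+\sum_{i=1}^J\frac{|\mathcal E_i(\mathbf x)|}J\le1+\Lambda\log N .$$

Since $\delta_1^2\le C\log^2N/N$, it follows that

$$\frac1P\sum_{j=0}^{P-1}|\hat G_j-G(z_j)|^2\le C\,\frac{s\log^5N}N .$$

By (3), the inverse discrete Fourier transform of the values $G(z_j)$, extended by zeros, differs from the impulse response of $G$ by at most $2N^{-4}$ in norm. Parseval's identity completes the proof. ■

## Appendix E: Proof of auxiliary results

### Proof of Lemma 3.1

Extend $u$ by zeros, and append $H-1$ rows to $\Phi$ to obtain the full convolution matrix $\bar\Phi$. Then $\bar\Phi^\top\bar\Phi$ is a Toeplitz matrix with symbol $u^\top W_\omega u$, where

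$$[W_\omega]_{tt'}=\cos((t-t')\omega)\,\mathbf 1\{|t-t'|<H\}.$$

We have $\operatorname{tr}W_\omega=N$, $\|W_\omega\|\le2H$ and $\|W_\omega\|_F^2\le2NH$. By (T3), the symbol at a given $\omega$ is within $N/8$ of $N$ except with probability $4e^{-cN/H}$. By (2), $N/H\ge c\log^2N$.

By Bernstein's inequality, the supremum of the modulus of a trigonometric polynomial of degree less than $H$ is at most twice its maximum on $8H$ equispaced points. A union bound therefore gives $\|\bar\Phi^\top\bar\Phi-NI\|\le N/4$ with probability tending to one.

The appended rows form a Toeplitz matrix in the last $H-1$ input samples. Its norm is at most the supremum of the modulus of their Fourier transform. By the same grid argument, its squared norm is at most $CH\log N=o(N)$ with probability tending to one. Removing these rows proves the lemma. ■

### Proof of Lemma C.1

We perturb the comb filter $1+z^{2M}$. The correction polynomials below are of the kind used in Adams-Bashforth integration.

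Let $\Gamma(\xi):=(e^{\mathrm i\xi}-1)/(\mathrm i\xi)$. On the rectangle $|\operatorname{Re}\xi|\le\pi$, $0\le\operatorname{Im}\xi\le1$, we have $c\le|\Gamma|\le C$.

For $a\in[0,1]$, let $\sigma_a(w)$ be $w$ times the Taylor polynomial of degree $D-1$, at $w=1$, of

$$w^{-1-a}\,\frac{w-1}{\log w}.$$

Its coefficients are real and bounded uniformly in $a$. The entire function $e^{\mathrm ia\xi}\sigma_a(e^{\mathrm i\xi})-\Gamma(\xi)$ vanishes to order at least $D$ at zero, and is uniformly bounded on $|\xi|\le5$. By the Schwarz lemma, on the rectangle,

$$|e^{\mathrm ia\xi}\sigma_a(e^{\mathrm i\xi})-\Gamma(\xi)|\le C|\xi|^D .\tag{15}$$

Define

$$\tilde A(z):=1+z^{2M}+\sum_df_d\,z^d\,\sigma_{d/(2M)}(-z^{2M}),\qquad\tilde B(z):=\sigma_0(-z^{2M}),$$

and let $A(z):=\tilde A(e^{-\gamma/(2M)}z)$ and $B(z):=\tilde B(e^{-\gamma/(2M)}z)$. Part a) is immediate. Since $\sigma_a(0)=0$, we also have $A(0)=1$ and $B(0)=0$.

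Take $z=\zeta_me^{\mathrm i\xi/(2M)}$, with $|\operatorname{Re}\xi|\le\pi$ and $\gamma/2\le\operatorname{Im}\xi\le\gamma$. Put $\Delta:=-\mathrm i(\xi+\nu_m)$. For $\eta_0\le1$, we have $\gamma/2\le|\Delta|\le6$. Also $-z^{2M}=e^{\mathrm i\xi}$ and $1+z^{2M}=-\mathrm i\xi\,\Gamma(\xi)$. By (15) and the assumptions on $F$,

$$\tilde A(z)=\Gamma(\xi)\Delta+R_1,\qquad\tilde B(z)=\Gamma(\xi)+R_2,$$

where $|R_1|\le C(\eta|\xi|^D+\gamma^2)$ and $|R_2|\le C|\xi|^D$.

Since $|\xi|\le|\Delta|+\eta$ and $\eta^D\le\gamma^2\le4|\Delta|^2$, we have $|\xi|^D\le C|\Delta|^2$. Using also $\gamma^2\le2\eta|\Delta|$, we obtain

$$|R_1|\le C\min\{|\Delta|^2,\eta|\Delta|\},\qquad|R_2|\le C|\Delta|^2 .$$

If $\eta_0$ is small enough, then $|\tilde A(z)|\ge c|\Delta|$, and

$$\left|\frac{\tilde B(z)}{\tilde A(z)}-\frac1\Delta\right|=\frac{|R_2\Delta-R_1|}{|\tilde A(z)|\,|\Delta|}\le C .\tag{16}$$

Taking $\xi=x+\mathrm i\gamma$ proves part c).

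Now take $\operatorname{Im}\xi=\gamma/2$ and use conjugate symmetry. This shows that $\tilde A$ has no zero on the circle $|z|=e^{-\gamma/(4M)}$. The same is true when $(F,\nu)$ is replaced by $(\tau F,\tau\nu)$, for any $0\le\tau\le1$, because the assumptions are preserved. At $\tau=0$ the polynomial is $1+z^{2M}$, which has no zeros inside this circle. By the argument principle, neither has $\tilde A$.

On the circle, (16) gives $|\tilde B/\tilde A|\le C/\gamma$. The maximum principle and rescaling give part b). ■

### Proof of Lemma C.2

We combine Maurey's sampling argument with the iterative correction of [27]. Write $v(j)=\sum_d\hat v_de^{2\pi\mathrm idj/p}$. By the Cauchy-Schwarz inequality and Parseval's identity,

$$\|\hat v\|_1\le\|v\|\le\sqrt K .$$

We may assume $v\neq0$. Draw $d$ with probability $|\hat v_d|/\|\hat v\|_1$. The random function

$$j\mapsto\|\hat v\|_1\,\frac{\hat v_d}{|\hat v_d|}\,e^{2\pi\mathrm idj/p}$$

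has mean $v$ and modulus at most $\sqrt K$. By Hoeffding's inequality and a union bound over $j$, some average $\chi_1$ of $O(K\log p)$ such functions satisfies $|\chi_1-v|\le1/4$ everywhere.

Repeat the construction for the residual $(v-\chi_1)\mathbf 1_{S'}$, scaled by four, and continue for $b$ steps. After undoing the scalings, the sum $\chi$ of the approximations has error at most $4^{-b}$ on $S'$. Outside $S'$, its modulus is at most $\sum_{j\ge1}4^{-j}=1/3$. ■
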